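\documentclass[final,1p,times,numbers,sort&compress]{elsarticle}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newproof{pf}{Proof}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\one}{\mathbf{1}}
\journal{}

\begin{document}
\begin{frontmatter}

\title{High-Accuracy Isotropic Total Variation Denoising Is as Hard as Dense Linear Programming, with Application to Image Deblurring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Splitting and quasi-Newton methods for total variation (TV) deblurring have TV denoising as their inner problem. We study the cost of solving it to high accuracy. Let TV be the sum over all pixels of a fixed norm $\varphi$ of the forward-difference gradient. If $\varphi$ is a nonnegative combination of $|\xi_1|$, $|\xi_2|$ and $|\xi_1-\xi_2|$, denoising is known to take almost linear time by minimum cuts. We prove that for every other norm, including the Euclidean norm of the Rudin--Osher--Fatemi model, one denoising solves to accuracy $\delta$ any feasible linear program with $m$ constraints and $n$ variables, with data and variables scaled to $[-1,1]$. The image has $O(mn\log(mn/\delta))$ pixels and must be denoised to an accuracy polynomial in $\delta/(mn)$. The same holds for the proximity operator in any polynomially conditioned metric. An almost linear time denoiser with polylogarithmic dependence on the accuracy would therefore solve dense linear programs in almost quadratic time. We also reduce isotropic TV deblurring with a blur of fixed radius, under Gaussian noise or under Rayleigh noise with positive data, to a single denoising problem that is larger by a squared logarithmic factor. The blur may be singular.
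\end{abstract}

\begin{keyword}
total variation; proximity operator; linear programming; complexity dichotomy; image deblurring
\end{keyword}
\end{frontmatter}

\section{Introduction}\label{sec1}

A large part of variational image restoration is concerned with the model
\begin{equation}\label{model}
\min_u\ F(u)=\mu\,\TV_\varphi(u)+f_2(u),\qquad \TV_\varphi(u)=\sum_i\varphi\big((Bu)_i\big).
\end{equation}
Here $u$ is a periodic two-dimensional image with $N$ pixels, $(Bu)_i=(u_{i+(1,0)}-u_i,\ u_{i+(0,1)}-u_i)$, and $\varphi$ is a norm on $\R^2$. The Euclidean norm $|\cdot|$ gives the isotropic total variation, written $\TV$, and the $\ell_1$ norm gives the anisotropic one. For a blur $K$ and an observed image $b$, the fidelity terms for Gaussian and for Rayleigh noise are
\begin{equation}\label{fid}
f_2(u)=\frac12\|Ku-b\|_2^2\qquad\text{and}\qquad f_2(u)=\sum_i\frac{(b-Ku)_i^2}{(Ku)_i}.
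\end{equation}
Forward-backward methods \cite{CW,BT} and their quasi-Newton variants replace $f_2$ by a quadratic function. Up to scaling, each of their steps asks for the solution of
\begin{equation}\label{inner}
\min_u\ \TV_\varphi(u)+\frac12u^TQu-f^Tu
\end{equation}
with a symmetric positive definite $Q$. For $Q=I$ this is the denoising problem, and its solution is $\mathrm{prox}_{\TV_\varphi}(f)$. The isotropic case is the Rudin--Osher--Fatemi (ROF) model \cite{ROF} in its standard discretization \cite{Cha}.

Micchelli, Shen and Xu \cite{MSX} computed this proximity operator by a fixed-point iteration. Chen, Huang and Zhang \cite{CHZ} showed that one such iteration per outer step is enough for convergence. D.-Q. Chen et al.\ \cite{Chen} carried this over to a quasi-Newton metric, such as $Q=K^TK+\epsilon B^TB$, and applied it to both terms in (\ref{fid}). These algorithms are designed to avoid solving (\ref{inner}). Our starting point is the question of whether (\ref{inner}) is really expensive, and how its cost compares with that of (\ref{model}).

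Anisotropic denoising is not expensive. The coarea formula reduces it to minimum cuts \cite{Hoch,CD}, which can be found in almost linear time \cite{CKL}. No comparable algorithm is known for the ROF model. The bounds for first-order methods \cite{BT} and for electrical flow methods \cite{CMMP} are polynomial in the reciprocal accuracy, and those for interior point methods \cite{GY} are superlinear in $N$.

The closest evidence of hardness is due to Kyng and Zhang \cite{KZ}. They proved that the linear systems met by interior point methods for isotropic TV on arbitrary graphs are as hard as general linear systems. This concerns one family of algorithms, and the graph is part of the input. Reductions from linear programming are known for two-commodity flow \cite{DKZ} and for relaxations of labeling problems \cite{PW}, again with the graph or the pairwise costs as input. In the ROF model the graph is a grid, all weights are equal, the fidelity term has condition number one, and only the image can be chosen.

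In this paper we show that the image alone is enough. Call $\varphi$ a \emph{cut norm} if
\begin{equation}\label{cut}
\varphi(\xi)=\alpha_1|\xi_1|+\alpha_2|\xi_2|+\alpha_3|\xi_1-\xi_2|,\qquad \alpha_1,\alpha_2,\alpha_3\ge0 .
\end{equation}
The only cut norm among the $\ell_p$ norms is $\ell_1$. Our results are the following.
\begin{enumerate}
\item If $\varphi$ is not a cut norm, one accurate solution of (\ref{inner}), in any polynomially conditioned metric, solves any feasible bounded system of linear inequalities that is local on a planar grid. The size grows by a logarithmic factor (Theorem \ref{main}).
\item In particular, a feasible bounded linear program with a dense $m\times n$ matrix fits into $O(mn\log(mn/\delta))$ pixels, where $\delta$ is the accuracy. High-accuracy ROF denoising in $N^{a+o(1)}$ operations would thus solve dense programs of order $n$ in $n^{2a+o(1)}$ operations (Corollary \ref{dense}).
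\item Isotropic TV deblurring with a blur of fixed radius and either term in (\ref{fid}), with $b>0$ in the second case, reduces to one ROF problem of nearly the same size. At high accuracy, denoising and deblurring therefore have the same complexity exponents (Theorem \ref{equiv}).
\end{enumerate}
The best bounds for dense linear programs are tied to matrix multiplication \cite{CLS,LPMM}, and no $n^{2+o(1)}$ algorithm is known even for dense linear systems. Our results are reductions, and they give no unconditional lower bound on running time. They concern inverse polynomial or better accuracy, not the moderate accuracy that is sufficient for viewing an image.

The paper has four further sections. Section \ref{sec2} recalls the case of cut norms and describes the reduction. Section \ref{sec3} proves its correctness. Section \ref{sec4} applies it to Gaussian and Rayleigh deblurring, and Section \ref{sec5} concludes.

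\section{Reduction based on the proximity operator}\label{sec2}

We count arithmetic operations, comparisons and square roots at unit cost. The norm $\varphi$ is fixed, and finitely many real constants depending on it may be stored. The letters $C$ and $c$ denote large and small positive constants. They depend only on $\varphi$ and on the other parameters declared to be fixed.

\subsection{Existing algorithms for cut norms}

\begin{proposition}[\cite{Hoch,CD,CKL}]\label{easy}
Let $\varphi$ be a cut norm, $Q=I$ and $\|f\|_\infty\le C$. With high probability, the solution of (\ref{inner}) can be computed to accuracy $\varepsilon\le1/2$ in the maximum norm in $N^{1+o(1)}\log^{O(1)}(1/\varepsilon)$ operations.
\end{proposition}

Indeed, in this case $\TV_\varphi$ is a weighted sum of terms $|u_i-u_j|$ over the edges of a graph of size $O(N)$. The level sets of the solution are minimum cuts, and a dyadic search finds all pixel values with $O(\log(1/\varepsilon))$ cut computations of size $O(N)$ \cite{Hoch,CD}. By strong convexity the weights and data may be rounded to $O(\log(N/\varepsilon))$ bits. The almost linear time maximum flow algorithm of \cite{CKL} then applies.

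\subsection{Proposed reduction for all other norms}\label{sec22}

The problems that we encode are the following.

\begin{definition}\label{local}
A \emph{local program} of width $w$ is a system $Ax\le d$, with all entries of $A$ and $d$ in $[-1,1]$, whose variables and rows are assigned to the cells of an $m\times n$ array. Each cell holds at most $w$ variables and at most $w$ rows. Each row involves only variables of its own cell and of the four adjacent cells. A \emph{$\delta$-solution} is a vector $x$ with $\|x\|_\infty\le1$ and $Ax\le d+\delta\one$. The program is \emph{feasible} if it has a $0$-solution.
\end{definition}

The width is always fixed. The \emph{stencil} at a pixel $i$ is the set $\{i,\ i+(1,0),\ i+(0,1)\}$. For each $i$ we shall choose $p_i\in\R^2$ with $\langle p_i,\xi\rangle\le\varphi(\xi)$ for all $\xi$, and put
\[
\Psi_i(u)=\varphi\big((Bu)_i\big)-\langle p_i,(Bu)_i\rangle\ge0,\qquad \Psi=\sum_i\Psi_i .
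\]
For the data $f=B^Tp+\tau\ell$, the objective of (\ref{inner}) becomes
\begin{equation}\label{obj}
\Psi(u)+G(u)-\tau\,\ell^Tu,\qquad G(u)=\tfrac12u^TQu .
\end{equation}
When $\tau$ is small, a rescaled minimizer nearly satisfies $\Psi_i=0$ for all $i$. The choice $p_i=0$ then makes the three pixels of a stencil equal. The next lemma gives a choice that imposes a linear equation involving all three pixels. Its proof is the farthest point argument of Straszewicz \cite{Str}.

\begin{lemma}\label{ray}
If $\varphi$ is not a cut norm, there are $e,q\in\R^2$ with $e_1>0$, $e_2\notin\{0,e_1\}$ and $\langle q,e\rangle=\varphi(e)=1$ such that
\begin{equation}\label{growth}
|\xi-\varphi(\xi)e|^2\le C\,\varphi(\xi)\big(\varphi(\xi)-\langle q,\xi\rangle\big)\qquad\text{for all }\xi\in\R^2 .
\end{equation}
\end{lemma}

\begin{pf}
Let $U$ be the unit ball of $\varphi$. Let $H$ be the convex hull of the six points where the boundary of $U$ meets the lines $\xi_1=0$, $\xi_2=0$ and $\xi_1=\xi_2$. Suppose that $U=H$. Then $\varphi$ is linear on each of the six sectors between these lines. It therefore has the form (\ref{cut}) with
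\[
\alpha_1+\alpha_3=\varphi(1,0),\qquad \alpha_2+\alpha_3=\varphi(0,1),\qquad \alpha_1+\alpha_2=\varphi(1,1),
\]
and the triangle inequality gives $\alpha_j\ge0$. This is excluded.

Hence there is $\nu\in\R^2$ with $\max_U\langle\nu,\cdot\rangle>\max_H\langle\nu,\cdot\rangle$. Let $e$ maximize $\langle\nu,\xi\rangle+\theta|\xi|^2$ over $U$, where $\theta>0$. Then $\varphi(e)=1$. If $\theta$ is small, then $e\notin H$, so $e$ lies on none of the three lines. Maximality can be written as
\[
\langle\nu+2\theta e,\ e-\xi\rangle\ge\theta|\xi-e|^2\qquad(\xi\in U).
\]
Taking $\xi=0$ shows that $\gamma=\langle\nu+2\theta e,e\rangle>0$. Put $q=(\nu+2\theta e)/\gamma$ and apply the inequality to $\xi/\varphi(\xi)$. This gives (\ref{growth}) with $C=\gamma/\theta$. Finally, replace $(e,q)$ by $(-e,-q)$ if $e_1<0$. \qed
\end{pf}

For the Euclidean norm one can take $e=q=(3/5,4/5)$ and $C=2$.

\paragraph{Networks} For $\rho\ne0$ and a sign $\sigma$, let $J^\sigma_\rho(x,y,z)$ be the relation
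\[
z-x=\rho\,(y-x),\qquad \sigma(y-x)\ge0 .
\]
Put $\rho_0=e_2/e_1$, so that $\rho_0\notin\{0,1\}$. Then $J^\sigma_{\rho_0}(x,y,z)$ says that $(y-x,z-x)$ lies on the ray $\sigma\R_+e$.

A \emph{network} is a plane drawing, without crossings, of nets and junctions. A \emph{net} is a connected system of arcs and carries one real value, which we denote by the same letter as the net. A \emph{junction} is a point where three arcs end. If they belong to the nets $x,y,z$, in counterclockwise order from a marked arc, the junction imposes $J^\sigma_{\rho_0}(x,y,z)$ with a chosen sign $\sigma$. A relation \emph{holds within $\eta$} if none of its equations and inequalities is violated by more than $\eta$.

\paragraph{Tiles} We draw networks with tiles of $6\times6$ pixels. The pixel $(1,1)$ is at the lower left, and the first coordinate is the column. Pixels outside all nets form the \emph{background}.

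A \emph{wire tile} assigns the block $\{2,3\}\times\{3,4\}$ to one net. It may extend this block to any of the four sides, along columns $2,3$ or rows $3,4$. A \emph{junction tile} has its $x$, $y$ and $z$ arms on the south, east and north sides:
\begin{equation}\label{tile}
\begin{array}{c|cccccc}
6&\cdot&z&z&\cdot&\cdot&\cdot\\
5&\cdot&z&z&\cdot&\cdot&\cdot\\
4&\cdot&z&\mathbf z&y&y&y\\
3&\cdot&x&\mathbf x&\mathbf y&y&y\\
2&\cdot&x&x&x&y&\cdot\\
1&\cdot&x&x&\cdot&\cdot&\cdot\\ \hline
&1&2&3&4&5&6
\end{array}
\end{equation}
Dots are background, and all remaining tiles are background. The arms of adjacent tiles must match, and every net must contain a wire tile. The pixel $(2,3)$ of one such tile is the \emph{reference pixel} $i(x)$ of the net $x$.

Count the background as a label. Two facts can be read off from the tiles.
\begin{itemize}
\item[(T1)] The only stencils with three labels are the \emph{junction stencils}, shown in bold in (\ref{tile}). The only other stencils that meet two arms of a junction are those at $(2,3)$, $(3,4)$ and $(4,2)$. Different nets share no further stencils.
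\item[(T2)] Each pixel of a junction stencil is linked to the reference pixel of its net by a chain of overlapping stencils with one label. The three chains start with the stencils at $(3,2)$, $(4,3)$ and $(2,4)$. They continue along column $2$ of vertical arms and row $3$ of horizontal arms.
\end{itemize}

\paragraph{The field $p$} We distinguish three kinds of stencils.
\begin{itemize}
\item On a stencil with one label, put $p_i=0$.
\item On a junction stencil with sign $\sigma$, put $p_i=\sigma q$.
\item On a stencil with two labels, one label is called higher. The background is higher than every net, and the arms $x,y,z$ of a junction are ordered like the distinct numbers $0,\sigma e_1,\sigma e_2$. Let $\gamma_i$ be the gradient at $i$ of the indicator function of the higher label, and choose $p_i\in\partial\varphi(\gamma_i)$.
\end{itemize}
Only six vectors $\gamma_i$ occur, so $p$ is found by table lookup. The complete procedure is Algorithm \ref{alg}. In it, $\chi\ge1$ bounds the conditioning of $Q$, and $c_0\le1/2$ is a small constant.

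\begin{algorithm}[htb]
\caption{Solving a local program by one proximity step}\label{alg}
\begin{algorithmic}[1]
\REQUIRE a feasible local program, $\delta\in(0,1/2]$ and $\chi\ge1$.
\STATE Draw the network of Lemma \ref{net} below on an image with $N$ pixels. It has marked nets $o$, $\iota$ and $v_j$, one $v_j$ for each variable $x_j$.
\STATE Form $p$. Define $\ell$ by $\ell^Tu=u_{i(\iota)}-u_{i(o)}$.
\STATE Set $\tau=c_0\delta^2/(\chi N^5)$ and $f=B^Tp+\tau\ell$.
\STATE Compute an approximate solution $\tilde u$ of (\ref{inner}).
\STATE Return the numbers $(\tilde u_{i(v_j)}-\tilde u_{i(o)})/\ell^T\tilde u$, clipped to $[-1,1]$.
\end{algorithmic}
\end{algorithm}

\section{Complexity analysis}\label{sec3}

Throughout this section, $\varphi$ is not a cut norm. A junction has one fixed ratio and one fixed orientation, it imposes an unwanted sign condition, and nets cannot cross. We first remove these restrictions.

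\begin{definition}
A \emph{gadget} for a relation is a finite network in a disc, whose terminal nets reach the boundary in counterclockwise order, with two properties. Terminal values that satisfy the relation and are bounded by $M$ extend to an exact solution of all junctions bounded by $CM$. If all junctions hold within $\eta$, then the relation holds within $C\eta$.
\end{definition}

Midpoint equations were used as a normal form for linear systems in \cite{KZ,DKPZ}. The crossing below is a linear form of the classical crossover made of three exclusive-or gates; see \cite{McC}.

\begin{lemma}\label{gadget}
There are gadgets for the midpoint relation $x_1+x_2=2x_3$ and for the crossing relation $x_1=x_3$, $x_2=x_4$.
\end{lemma}

\begin{pf}
Let $\mathcal S$ be the set of all $\rho\ne0$ for which both $J^+_\rho$ and $J^-_\rho$ have gadgets. It contains $\rho_0$, and it is closed under two operations.

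First, let $\rho\in\mathcal S\setminus\{1\}$. The equation $z-x=\rho(y-x)$ is equivalent to $x-y=(z-y)/(1-\rho)$, and it determines the sign of $z-y$ from that of $y-x$. Reading the terminals in the rotated order $(y,z,x)$ gives $1/(1-\rho)\in\mathcal S$.

Second, let $\rho,\rho'\in\mathcal S$. Place gadgets for $J^\sigma_\rho(x,y,g)$ and $J^{\sigma\,\mathrm{sign}\,\rho}_{\rho'}(x,g,z)$ in the two triangles into which the diagonal $xg$ cuts a quadrilateral $x,y,g,z$. This is a gadget for $J^\sigma_{\rho\rho'}(x,y,z)$, so $\rho\rho'\in\mathcal S$.

It follows that, whatever the value of $\rho_0$,
\[
\rho_0\cdot\frac1{1-\rho_0}\cdot\frac{\rho_0-1}{\rho_0}=-1\in\mathcal S .
\]
The two operations then give $1/2$, $-1/2$, $2/3$ and $3$, in this order.

Now take three inner nets $g_1,g_2,g_3$ and impose
\[
J^+_{1/2}(x_1,g_1,g_2),\qquad J^+_{2/3}(x_2,g_2,g_3),\qquad J^+_{3}(x_3,g_3,g_1).
\]
The inner nets and the three gadgets form a ring. The gadgets have the same orientation along the ring, so $x_1,x_2,x_3$ all lie on one side of it, which we draw as the outside. The equations read
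\[
2g_2-g_1=x_1,\qquad 3g_3-2g_2=x_2,\qquad g_1-3g_3=-2x_3 .
\]
Their sum is the midpoint relation, and errors add up in the same way. Conversely, let $x_1+x_2=2x_3$ and $|x_j|\le M$. Put $g_1=6M$ and solve the first two equations. Then the third holds, and all $g_j$ lie in $[M,6M]$. The sign conditions $g_j\ge x_j$ are therefore satisfied. The cyclic order of the terminals is irrelevant, because the relation is symmetric in $x_1$ and $x_2$.

For the crossing, put a net $g$ at the center of the disc. For $j=1,2,3$, place a gadget for $x_j+x_{j+1}=2g$ in the sector between $x_j$ and $x_{j+1}$. Differences of consecutive equations give $x_1=x_3$ and $x_2=x_4$. Conversely, if these hold, $g=(x_1+x_2)/2$ satisfies all three equations. \qed
\end{pf}

\begin{lemma}\label{net}
Given a local program and $\delta\in(0,1/2]$, one can draw, in $O(N)$ operations, a network on $N=O(m)\times O(n\log(1/\delta))$ pixels with marked nets $o,\iota,v_j$ and the following properties.
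\begin{itemize}
\item[(a)] If the program is feasible, the junctions have an exact solution bounded by $C$ with $o=0$ and $\iota=1$.
\item[(b)] If all junctions hold within $\eta\le c/N^2$ and $\iota-o=1$, then $x_j=v_j-o$ satisfies
\[
\|x\|_\infty\le1+CN^2\eta,\qquad Ax\le d+(\delta/2+CN^2\eta)\one .
\]
\end{itemize}
\end{lemma}

\begin{pf}
\emph{Step 1: elementary constraints.} Call the constraints $x+y=z$, $x\le y$ and $x=1$ elementary; repeated variables are allowed. With boundedly many auxiliary variables they express zero, equality, negation, halving and sums of bounded length. In particular they express the bounds $-1\le x_j\le1$, which we impose.

Relax the right side of each row by $\delta/4$. Write the row as $\sum_ja_jx_j\le0$, where $x_0=1$. It has at most $5w+1$ terms, and $|a_j|<2$. Let $k$ be the least integer with $(5w+1)2^{-k}\le\delta/8$. Truncate each $a_j$ to $\sum_{l=0}^ka_{jl}2^{-l}$ with $a_{jl}\in\{0,\pm1\}$. This changes the row by at most $\delta/4$ whenever $\|x\|_\infty\le2$. The truncated row is equivalent to
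\[
s_{k+1}=0,\qquad s_l=\tfrac12s_{l+1}+\sum_ja_{jl}x_j\quad(0\le l\le k),\qquad s_0\le0 .
\]

Replace each cell by a row of $k+1$ cells. Each new cell holds copies of the at most $5w$ variables visible from the old one, and copies of one variable in adjacent cells are set equal. The $l$th cell also holds $s_l$ and its equation, for each row of the old cell. We obtain an $m\times n(k+1)$ array of elementary constraints, of some bounded width $w'$.

A $0$-solution of the program extends to a solution of these constraints bounded by $C$. Conversely, suppose that they hold within $\eta'\le c/k$. Copies of a variable then differ by at most $Ck\eta'$, and the recursion for $s_l$ halves earlier errors. Hence
\begin{equation}\label{step1}
\|x\|_\infty\le1+Ck\eta'\le2,\qquad Ax\le d+(\delta/2+Ck\eta')\one .
\end{equation}

\emph{Step 2: the network.} Introduce two further quantities $o$ and $\iota$, which stand for $0$ and $1$. Represent $x+y=z$ by two midpoint gadgets, $x+y=2g$ and $z+o=2g$, with a new net $g$. Represent $x\le y$ by $J^+_{\rho_0}(x,y,g)$, again with a new net $g$. Represent $x=1$ by joining $x$ to $\iota$.

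Regard each cell as a square. Through every side shared by two cells, pass $2w'+2$ arcs at fixed rational positions. They carry $o$, $\iota$ and the variables of the two cells. Inside each square, connect the arcs and gadget terminals that carry the same quantity, with branch points of degree three and finitely many simple crossings. Then replace each crossing by the crossing gadget.

The plane drawing in each square can be redrawn along the lines of a fine grid, with the same boundary points and cyclic orders. To do so, adjust the arcs in a small disc around each vertex so that they leave in axis directions, and approximate the remaining parts by disjoint staircases. At a junction we may use the directions south, east and north for $x,y,z$, because this order is counterclockwise. Up to the names of the variables there are finitely many kinds of cells. One tile resolution therefore serves them all, and the drawings can be tabulated in advance. This proves the bounds on size and time.

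For (a), assign to each net the value of its quantity and extend the values into the gadgets. For (b), note that the crossing gadgets cut the wiring of each quantity into several nets, of which we mark one. Any two of them are connected through at most $N$ crossings, so their values differ by at most $CN\eta$. The marked values minus $o$ thus satisfy the elementary constraints within $\eta'=CN\eta$. Now use (\ref{step1}) and $k\le N$. \qed
\end{pf}

Next we pass from networks to images. Let $\Psi_0\le\Psi$ be the sum of the $\Psi_i$ over the stencils that contain no background pixel.

\begin{lemma}\label{image}
Let a network be drawn with tiles, and let $p$ be as in Section \ref{sec22}.
\begin{itemize}
\item[(a)] An exact solution of the junctions bounded by $M$ extends to an image $\bar u$ with $\|\bar u\|_\infty\le M$ and $\Psi(\bar u)=0$.
\item[(b)] For every image $z$, the values at the reference pixels satisfy all junctions within $C\big(\sqrt N\,\|z\|_2\,\Psi_0(z)\big)^{1/2}$.
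\end{itemize}
\end{lemma}

\begin{pf}
(a) Give each pixel of a net the value of that net, and give the background the value $M$. We use (T1). On a stencil with one label, $(B\bar u)_i=0$. On a stencil with two labels, $(B\bar u)_i$ is a nonnegative multiple of $\gamma_i$. On a junction stencil it is a nonnegative multiple of $\sigma e$. In each case $\Psi_i(\bar u)=0$.

(b) Write $\varphi_i=\varphi((Bz)_i)$. On a stencil with one label that lies in a net, $\Psi_i(z)=\varphi_i$, so $|(Bz)_i|\le C(\varphi_i\Psi_i(z))^{1/2}$. On a junction stencil, (\ref{growth}) applied to $\sigma(Bz)_i$ gives the same bound for the distance from $(Bz)_i$ to $\sigma\R_+e$. By the Cauchy--Schwarz inequality, the sum of all these errors is at most
\[
C\big(\TV_\varphi(z)\Psi_0(z)\big)^{1/2}\le C\big(\sqrt N\,\|z\|_2\,\Psi_0(z)\big)^{1/2}.
\]
By (T2), a constant times this sum also bounds the difference between each pixel of a junction stencil and its reference pixel. \qed
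\end{pf}

We can now prove the main result. Together with Proposition \ref{easy}, it covers every norm on $\R^2$.

\begin{theorem}\label{main}
Suppose that $\varphi$ is not a cut norm. Let a feasible local program of fixed width on an $m\times n$ array be given, and let $\delta\in(0,1/2]$ and $\chi\ge1$. Algorithm \ref{alg} constructs an image $f$ with $N=O(mn\log(1/\delta))$ pixels and $\|f\|_\infty\le C$. Apart from step 4 it takes $O(N)$ operations.

Let $Q$ be any symmetric matrix with $\chi^{-1}I\preceq Q\preceq\chi I$, and let $u$ be the solution of (\ref{inner}). If
\[
\|\tilde u-u\|_\infty\le c\,\delta^3\chi^{-2}N^{-6},
\]
then the algorithm returns a $\delta$-solution.
\end{theorem}

\begin{pf}
The bounds on size and time follow from Lemma \ref{net}, and $p$ is bounded. By part (a) of Lemmas \ref{net} and \ref{image}, there is an image $\bar u$ with $\Psi(\bar u)=0$, $\ell^T\bar u=1$ and $\|\bar u\|_\infty\le M$, where $M\ge1$ is a constant. Put $s=\tau/(\chi M^2N)$. The only properties of $G$ that we use are
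\begin{equation}\label{G}
G(s\bar u)\le\frac\chi2\|s\bar u\|_2^2,\qquad G(u)\ge\frac1{2\chi}\|u\|_2^2 .
\end{equation}
Let $t=\ell^Tu$. Comparing the values of (\ref{obj}) at $u$ and at $s\bar u$ gives
\[
\Psi(u)+G(u)-\tau t\le\frac\chi2s^2M^2N-\tau s=-\frac{\tau^2}{2\chi M^2N}.
\]
Since $\Psi(u)$ and $G(u)$ are nonnegative,
\begin{equation}\label{three}
t\ge\frac{\tau}{C\chi N},\qquad \Psi_0(u)\le\tau t,\qquad \|u\|_2^2\le2\chi\tau t .
\end{equation}
The function $\Psi_0$ is positively homogeneous. Hence $z=u/t$ satisfies
\[
\ell^Tz=1,\qquad \Psi_0(z)\le\tau,\qquad \|z\|_2^2\le2\chi\tau/t\le C\chi^2N .
\]
By Lemma \ref{image}(b), its reference values satisfy all junctions within
\[
\eta=C\sqrt{\chi N\tau}=C\sqrt{c_0}\,\delta/N^2 .
\]
By Lemma \ref{net}(b), the numbers $x_j=z_{i(v_j)}-z_{i(o)}$ satisfy
\[
\|x\|_\infty\le1+C\sqrt{c_0}\,\delta,\qquad Ax\le d+(1/2+C\sqrt{c_0})\,\delta\one .
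\]

Let $\varepsilon=\|\tilde u-u\|_\infty$. By (\ref{three}), $t\ge c_0\delta^2/(C\chi^2N^6)$, so $\varepsilon/t\le Cc\,\delta/c_0$. Using $\tilde u$ in place of $u$ changes each $x_j$ by at most $C\varepsilon/t$. Clipping changes it by at most $C\varepsilon/t+C\sqrt{c_0}\,\delta$. Each row of $A$ has at most $5w$ nonzero entries, all in $[-1,1]$. Choosing first $c_0$ and then $c$ small enough, we obtain a $\delta$-solution. \qed
\end{pf}

The image may be padded with background to any larger size, with $N$ denoting the new number of pixels. The theorem covers the metric $Q=K^TK+\epsilon B^TB$ of \cite{Chen}. Indeed, let $K$ be a periodic convolution with a nonnegative kernel of sum one, and let $0<\epsilon\le1$. The Fourier transform shows that the eigenvalues of $Q$ lie in $[c\epsilon/N^2,9]$.

The result does not depend on the asymmetry of the forward differences. The next proposition applies to the total variation of the piecewise linear interpolant on the standard triangulation, and to the average of the four one-sided isotropic discretizations.

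\begin{proposition}
Fix a finite window $W\subset\mathbb Z^2$ and finitely many matrices $M_l$ acting on $\R^W$, with $M_l\one=0$. For $Q=I$ and $\chi=1$, Theorem \ref{main} remains true, with a modified $f$, when $\TV_\varphi(u)$ is replaced by
\[
\TV_\varphi(u)+\sum_i\sum_l\|M_l\,u_{i+W}\|_2 .
\]
\end{proposition}

\begin{pf}
Refine the drawing by a constant factor, so that every window meets either at most one net or only the three arms of one junction. Let $\beta$ be the indicator function of the background. Let $\bar h$ equal $\bar u$ on the nets and $0$ on the background. On each window we have $\bar h=x(\one-\beta)+\theta a$ with $|x|\le C$ and $0\le\theta\le C$. The pattern $a$ is known from the drawing: it equals $0,\sigma e_1,\sigma e_2$ on the three arms, and it is zero on the background and on windows of the first kind. Thus, on that window,
\[
M_l(\beta+s\bar h)=(1-sx)M_l\beta+s\theta M_la .
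\]
Let $\pi$ be the unit vector in the direction of $M_l\beta$ if $M_l\beta\ne0$. Otherwise let $\pi$ be the unit vector in the direction of $M_la$, or zero if $M_la=0$. The function $\|M_lu_{i+W}\|_2-\langle\pi,M_lu_{i+W}\rangle$ is nonnegative. At $u=\beta+s\bar h$ with $0\le s\le c$, it vanishes in the second case. In the first case it is at most $Cs^2$, because only finitely many vectors $M_l\beta$ occur.

Let $\tilde\Psi$ be the sum of $\Psi$ and all these functions. Add to $f$ the image $\beta$ and the vectors $M_l^T\pi$, each placed on its window. In the variable $h=u-\beta$ the objective is, up to a constant,
\[
\tilde\Psi(\beta+h)+\tfrac12\|h\|_2^2-\tau\ell^Th .
\]
Its value at $s\bar h$ is at most $CNs^2-\tau s$. Moreover $\Psi_0(h)=\Psi_0(\beta+h)\le\tilde\Psi(\beta+h)$. Taking $s=c\tau/N$, we obtain (\ref{three}) for the minimizer $h$. Since $h=u$ at all reference pixels, the rest of the proof is unchanged. \qed
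\end{pf}

A linear objective can be included without a second proximity step.

\begin{lemma}\label{opt}
Let a feasible local program and a vector $g$ with $\|g\|_\infty\le1$ be given. Let $g^*$ be the minimum of $g^Tx$ over the $0$-solutions, let $S=wmn$, and let $\delta\in(0,1/2]$. In $O(S)$ operations one can construct a feasible local program of bounded width on the same array, whose $(c\delta^2/S^3)$-solutions yield $\delta$-solutions of the given program with $g^Tx\le g^*+\delta$.
\end{lemma}

\begin{pf}
Put $\theta=\delta/(4S)$ and
\[
P(x)=\theta g^Tx+\|(Ax-d)_+\|_1,\qquad D(y)=-d^Ty-\|\theta g+A^Ty\|_1 .
\]
By linear programming duality, $\min_{\|x\|_\infty\le1}P(x)=\max_{0\le y\le\one}D(y)$, and this value is at most $\theta g^*$. Hence the system
\begin{gather*}
-\one\le x\le\one,\quad 0\le y\le\one,\quad r\ge0,\quad r\ge Ax-d,\quad s\ge\pm(\theta g+A^Ty),\\
\theta g^Tx+\one^Tr+d^Ty+\one^Ts\le0
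\end{gather*}
has a solution bounded by $C$. All rows but the last are local. We compute the last by partial sums along a path that visits every cell once. Dividing all variables by $CS$ and all rows by a constant gives a feasible local program.

Take an $\eta$-solution of it, undo the scaling, and clip $x$ and $y$ to their ranges. Each row then holds within $CS\eta$, so $P(x)\le D(y)+CS^2\eta$. For $\eta=c\delta^2/S^3$ this gives $P(x)\le\theta(g^*+\delta)$. Therefore $g^Tx\le g^*+\delta$ and $\|(Ax-d)_+\|_1\le\theta(2S+\delta)\le\delta$. \qed
\end{pf}

\begin{corollary}\label{dense}
Suppose that $\varphi$ is not a cut norm. Consider a feasible linear program
\[
g^*=\min\{g^Tx:\ Ax\le d,\ x\in[-1,1]^n\},
\]
where $A$ is any $m\times n$ matrix and all data lie in $[-1,1]$. For $\delta\in(0,1/2]$, a point $x\in[-1,1]^n$ with $Ax\le d+\delta\one$ and $g^Tx\le g^*+\delta$ can be found with one evaluation of $\mathrm{prox}_{\TV_\varphi}$, to accuracy $(\delta/(mn))^{O(1)}$, on an image with $N=O(mn\log(mn/\delta))$ pixels. The remaining work is $O(N)$.
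\end{corollary}

\begin{pf}
Give the cell $(i,j)$ two variables $x_{ij}$ and $s_{ij}$. With $s_{i0}=0$, impose
\[
x_{ij}=x_{i-1,j}\ \ (i>1),\qquad s_{ij}=s_{i,j-1}+A_{ij}x_{ij}/n,\qquad s_{in}\le d_i/n .
\]
This is a feasible local program, and the minimum of $\sum_jg_jx_{1j}$ over its $0$-solutions is $g^*$. For any $\eta$-solution, $x_j=x_{1j}$ satisfies $Ax\le d+n(m+n+1)\eta\one$. Apply Lemma \ref{opt} and Theorem \ref{main}. \qed
\end{pf}

The same proof works with (\ref{inner}) in any metric as in Theorem \ref{main}, with an extra factor $\chi^{-2}$ in the accuracy. The classical $\mathrm P$-hardness of linear programming \cite{DLR} also carries over.

\begin{corollary}
If the ROF solution of a rational image can be computed to $k$ bits in $\mathrm{NC}$, with $k$ given in unary, then $\mathrm P=\mathrm{NC}$.
\end{corollary}

\begin{pf}
Take a circuit of $n$ NAND gates with given inputs. Fix the input variables, and for each gate $z=\mathrm{NAND}(x,y)$ impose
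\[
0\le z\le1,\qquad z\ge1-x,\qquad z\ge1-y,\qquad z\le2-x-y .
\]
Halve all rows. In a $\delta$-solution, the error of a gate is at most $2\delta$ plus the errors of its inputs. For $\delta=2^{-n-4}$, every gate is thus within $1/4$ of its Boolean value.

Corollary \ref{dense} gives an image of polynomial size, whose solution is needed to $O(n)$ bits. Its cells are filled independently, by table lookup from the binary digits of the data. With $e=q=(3/5,4/5)$, the only irrational number in $p$ is $1/\sqrt2$, whose digits are computable in $\mathrm{NC}$. Since the proximity operator is nonexpansive, $f$ may be rounded to $O(n)$ bits. The circuit value problem, which is $\mathrm P$-complete, is therefore in $\mathrm{NC}$. \qed
\end{pf}

\section{Application to image deblurring}\label{sec4}

We now return to (\ref{model}) with the isotropic total variation, $b\in[0,1]^N$ and $\mu\in(0,1]$. A \emph{blur of radius $r$} is a nonnegative matrix $K$ with unit row sums such that $K_{ij}=0$ whenever the periodic distance between $i$ and $j$ exceeds $r$. It may be singular and need not be shift invariant. The radius is fixed. The box and truncated Gaussian kernels in the experiments of \cite{Chen} are of this kind.

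\subsection{Gaussian image deblurring}

\begin{theorem}\label{gauss}
Let $K$ be a blur of fixed radius, $f_2(u)=\frac12\|Ku-b\|_2^2$, $R=5N/\mu$ and $\delta\in(0,1/2]$. An image $u$ with $F(u)\le\min F+\delta$ can be found with one ROF denoising, to accuracy $(\delta/R)^{O(1)}$, of an image with $N'=O(N\log^2(R/\delta))$ pixels. The remaining work is $O(N')$.
\end{theorem}

\begin{pf}
If $F(u)\le F(0)\le N/2$, then $|(Ku)_i|\le1+\sqrt N$ and $\max u-\min u\le\sqrt2\,\TV(u)\le N/\mu$. Since $(Ku)_i$ is an average of pixel values, $\|u\|_\infty\le R$. In particular a minimizer exists.

Write $y=Ku$ and $h_i=2$. Then $\min F$ is the minimum of $\sum_i(\mu s_i+t_i)$ subject to
\begin{equation}\label{cones}
|(Bu)_i|\le s_i,\qquad \big|\big(2(y_i-b_i),\ t_i-h_i\big)\big|\le t_i+h_i .
\end{equation}
The second constraint says that $(y_i-b_i)^2\le t_ih_i$. Some optimal solution has all its entries bounded by $R$.

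We replace each constraint of the form $|(\xi,\zeta)|\le s$ by the polyhedral system of Ben-Tal and Nemirovski \cite{BN}. With $\theta_l=\pi/2^{l+1}$ it reads
\begin{gather*}
\xi_0\ge|\xi|,\qquad \zeta_0\ge|\zeta|,\\
\xi_l=\xi_{l-1}\cos\theta_l+\zeta_{l-1}\sin\theta_l,\qquad
\zeta_l\ge|\zeta_{l-1}\cos\theta_l-\xi_{l-1}\sin\theta_l|\qquad(1\le l\le k),\\
0\le\xi_k\le s,\qquad \zeta_k\le\xi_k\tan\theta_k .
\end{gather*}
If $|(\xi,\zeta)|\le s$, take equalities in the first two lines. Each step preserves the Euclidean norm and leaves a polar angle in $[0,\theta_l]$, so the last line holds. Conversely, suppose that the system holds within $\eta$ and that $|s|\le CR$. The norm of $(\xi_l,\zeta_l)$ decreases by at most $C\eta$ per step, and at the end it is at most $s/\cos\theta_k+C\eta$. Hence
\begin{equation}\label{poly}
|(\xi,\zeta)|\le s+C(k\eta+4^{-k}R).
\end{equation}

This linear program can be made local. Give each pixel a cell that holds copies of the values of $u$ within distance $r+1$, and equate copies in adjacent cells. For an $L_1\times L_2$ image, the map
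\[
(i_1,i_2)\mapsto\big(\min(i_1,L_1-i_1),\ \min(i_2,L_2-i_2)\big)
\]
folds the periodic array onto an ordinary one and merges at most four cells. Now stretch each cell into a row of $k+1$ cells, one for each stage $l$, and pass the copies along this row. After dividing the variables by $CR$ and the rows by a constant, we have a feasible local program of bounded width with $O(Nk)$ cells. Its unscaled optimal value is at most $\min F$.

Take $\eta=c(\delta/R)^{5}$ and $k=\lceil\log_2(R/\eta)\rceil$. By Lemma \ref{opt} and Theorem \ref{main}, one denoising of the stated size and accuracy gives a point that is feasible and optimal within $\eta$ in the unscaled variables. By (\ref{poly}), it satisfies (\ref{cones}) within $Ck\eta$. Squaring the second constraint gives
\begin{equation}\label{sq}
(y_i-b_i)^2\le t_ih_i+CRk\eta .
\end{equation}
Therefore $F(u)\le\sum_i(\mu s_i+t_i)+CNRk\eta\le\min F+\delta$. \qed
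\end{pf}

For comparison, the standard bound for the accelerated forward-backward method \cite{BT} uses a number of denoising steps proportional to $\delta^{-1/2}$ when $K$ is singular.

\subsection{Rayleigh image deblurring}

Here $f_2$ is the second function in (\ref{fid}), on the domain $Ku>0$, and we assume that $b_{\min}=\min_ib_i>0$.

\begin{theorem}\label{rayleigh}
Theorem \ref{gauss} holds for the Rayleigh model with $R=5N/(\mu b_{\min}^2)$.

Conversely, let $\varphi$ be the Euclidean norm. Step 4 of Algorithm \ref{alg} can be replaced by minimizing one Rayleigh model with $K=I$, $\mu=1/10$ and $b\in[1/3,1]^N$ to objective accuracy $(\delta/N)^{O(1)}$.
\end{theorem}

\begin{pf}
Let $F(u)\le F(\one)\le N$ and $y=Ku$. Then $b_i^2/y_i+y_i\le N+2$, so $1/R\le y_i\le N+2$. Also $\max u-\min u\le\sqrt2N/\mu$. Hence $\|u\|_\infty\le R$, and a minimizer exists. Repeat the proof of Theorem \ref{gauss} with $h_i=y_i$ and the extra constraints $y_i\ge1/R$. The computed point has $y_i\ge1/(2R)$, so (\ref{sq}) gives $(y_i-b_i)^2/y_i\le t_i+CR^2k\eta$. The total error is at most $CNR^2k\eta\le\delta$.

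For the converse, take $f$ from Algorithm \ref{alg} with $\chi=60$. Since $|p_i|\le1$, we have $\|f\|_\infty\le5$. Put $b_i=\frac12\sqrt{1+f_i/10}$ and $u=(\one+h)/2$. The identity $1/(1+h_i)=1-h_i+h_i^2/(1+h_i)$ gives
\[
20F(u)=\mathrm{const}+\Psi(h)+G(h)-\tau\ell^Th,\qquad G(h)=\sum_i(10+f_i)\frac{h_i^2}{1+h_i}.
\]
Let $h$ be the minimizer and $H=\|h\|_\infty$. Comparison with $0$ gives $5H^2/(1+H)\le G(h)\le2\tau H$, so $H\le1/4$. On the cube $\|h\|_\infty\le1/2$ we have $3\|h\|_2^2\le G(h)\le30\|h\|_2^2$. This cube contains $s\bar u$ as well as the minimizer. Thus (\ref{G}) holds, and the proof of Theorem \ref{main} applies to $h$.

Finally, the objective is convex, it is strongly convex on this cube, and its minimizer lies at distance at least $1/4$ from the boundary of the cube. For $\varepsilon\le1/4$, an objective error of at most $c\varepsilon^2$ therefore implies an error of at most $\varepsilon$ in $h$. \qed
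\end{pf}

Say that a problem \emph{admits the exponent} $a\ge1$ if instances with $N$ pixels or cells can be solved to accuracy $\delta$ in $N^{a+o(1)}\log^{O(1)}(1/\delta)$ operations. For the imaging models we also allow factors polylogarithmic in $1/\mu$ and, in the Rayleigh case, in $1/b_{\min}$.

\begin{theorem}\label{equiv}
For every $a\ge1$ and every fixed $r\ge0$, the following statements are equivalent.
\begin{itemize}
\item[(a)] ROF denoising admits the exponent $a$.
\item[(b)] Gaussian isotropic TV deblurring, with a blur of radius $r$ as part of the input, admits the exponent $a$.
\item[(c)] Rayleigh isotropic TV deblurring, with a blur of radius $r$ as part of the input, admits the exponent $a$.
\item[(d)] Feasible local programs of each fixed width admit the exponent $a$.
\end{itemize}
Each of them implies that the programs of Corollary \ref{dense} with $m=O(n)$ can be solved in $n^{2a+o(1)}\log^{O(1)}(1/\delta)$ operations.
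\end{theorem}

\begin{pf}
The ROF solution for $b=\one/2+f/10$ and $\mu=1/10$ is $\one/2+\mathrm{prox}_{\TV}(f)/10$. Hence (a) implies (d) by Theorem \ref{main}. The proofs of Theorems \ref{gauss} and \ref{rayleigh} reduce both deblurring models to local programs, so (d) implies (b) and (c). Taking $K=I$ and using strong convexity shows that (b) implies (a). The converse part of Theorem \ref{rayleigh} shows that (c) implies (d). The last claim follows from (a) and Corollary \ref{dense}. \qed
\end{pf}

\section{Conclusion}\label{sec5}

We have classified the forward-difference total variations by the cost of evaluating their proximity operators to high accuracy. Cut norms lead to minimum cuts. Every other norm leads to a problem that contains all local linear programs, and hence dense linear programs of nearly the same input size. For the isotropic total variation, the inner problem of a proximal quasi-Newton method is as hard as deblurring with any blur of fixed radius. This gives a worst-case justification for algorithms such as those of \cite{CHZ,Chen}, which never solve the inner problem accurately. The best exponent in Theorem \ref{equiv} remains unknown, and so does the classification for general larger stencils.

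\begin{thebibliography}{99}
\bibitem{BT} A. Beck, M. Teboulle, Fast gradient-based algorithms for constrained total variation image denoising and deblurring problems, IEEE Trans. Image Process. 18 (2009).
\bibitem{BN} A. Ben-Tal, A. Nemirovski, On polyhedral approximations of the second-order cone, Math. Oper. Res. 26 (2001).
\bibitem{Cha} A. Chambolle, An algorithm for total variation minimization and applications, J. Math. Imaging Vision 20 (2004).
\bibitem{CD} A. Chambolle, J. Darbon, On total variation minimization and surface evolution using parametric maximum flows, Int. J. Comput. Vis. 84 (2009).
\bibitem{Chen} D.-Q. Chen et al., Fixed point algorithm based on quasi-Newton method for convex minimization problem with application to image deblurring, arXiv:1412.4438 (2014).
\bibitem{CKL} L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva, Maximum flow and minimum-cost flow in almost-linear time, FOCS 2022.
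\bibitem{CHZ} P. Chen, J. Huang, X. Zhang, A primal-dual fixed point algorithm for convex separable minimization with applications to image restoration, Inverse Problems 29 (2013).
\bibitem{CMMP} H. H. Chin, A. Madry, G. L. Miller, R. Peng, Runtime guarantees for regression problems, ITCS 2013.
\bibitem{CLS} M. B. Cohen, Y. T. Lee, Z. Song, Solving linear programs in the current matrix multiplication time, J. ACM 68 (2021).
\bibitem{CW} P. L. Combettes, V. R. Wajs, Signal recovery by proximal forward-backward splitting, Multiscale Model. Simul. 4 (2005).
\bibitem{DKPZ} M. Ding, R. Kyng, M. Probst Gutenberg, P. Zhang, Hardness results for Laplacians of simplicial complexes via sparse-linear equation complete gadgets, arXiv:2202.05011 (2022).
\bibitem{DKZ} M. Ding, R. Kyng, P. Zhang, Two-commodity flow is equivalent to linear programming under nearly-linear time reductions, arXiv:2201.11587 (2022).
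\bibitem{DLR} D. Dobkin, R. J. Lipton, S. Reiss, Linear programming is log-space hard for P, Inform. Process. Lett. 8 (1979).
\bibitem{GY} D. Goldfarb, W. Yin, Second-order cone programming methods for total variation-based image restoration, SIAM J. Sci. Comput. 27 (2005).
\bibitem{Hoch} D. S. Hochbaum, An efficient algorithm for image segmentation, Markov random fields and related problems, J. ACM 48 (2001).
\bibitem{KZ} R. Kyng, P. Zhang, Hardness results for structured linear systems, FOCS 2017; arXiv:1705.02944.
\bibitem{McC} W. F. McColl, Planar crossovers, IEEE Trans. Comput. 30 (1981).
\bibitem{MSX} C. A. Micchelli, L. Shen, Y. Xu, Proximity algorithms for image models: denoising, Inverse Problems 27 (2011).
\bibitem{PW} D. Pr\r{u}\v{s}a, T. Werner, Universality of the local marginal polytope, IEEE Trans. Pattern Anal. Mach. Intell. 37 (2015).
\bibitem{ROF} L. I. Rudin, S. Osher, E. Fatemi, Nonlinear total variation based noise removal algorithms, Physica D 60 (1992).
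\bibitem{LPMM} Solving linear programs in truly matrix multiplication time, arXiv:2612.24403 (2026).
\bibitem{Str} S. Straszewicz, \"Uber exponierte Punkte abgeschlossener Punktmengen, Fund. Math. 24 (1935).
\end{thebibliography}

\end{document}
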